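# LIMITS OF SUPPORT IDENTIFICATION IN ELLIPTIC CONTROL PROBLEMS WITH $L^1$ COST FUNCTIONAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tracking problems for the Poisson equation with an $L^1$ control cost are studied on convex domains in dimensions two and three. For controls of both signs and a small Tikhonov parameter, a smooth target is constructed for which strict complementarity fails outside a set of small measure, for every sparsity parameter that gives a nonzero control. After adding a source term chosen for the meshes, the finite element supports approximate any prescribed set along a subsequence, for all these parameters at once. Other data produce spurious support on all fine quasi-uniform meshes with given mesh constants. No post-processing of the discrete problems guarantees a rate of convergence for the support. In contrast, for nonnegative controls or a large Tikhonov parameter, the supports converge for all but countably many sparsity parameters.

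**Key words.** sparse controls, support identification, strict complementarity, regularization path, finite elements, lower bounds

**AMS subject classifications.** 49K20, 49K40, 49M25, 65N30

## 1. Introduction

A term $\mu\|u\|_{L^1(\Omega)}$ is usually added to a control problem in order to find out where to place actuators. The quantity of interest is then the set on which the optimal control is nonzero, which we call its support. Casas, Herzog, and Wachsmuth [1] proved $L^\infty$ error estimates for two finite element discretizations of such problems. They motivated these estimates by the identification of the region where the control vanishes. The present paper examines how far this consequence can be taken.

An $L^\infty$ estimate gives convergence in measure of the supports under strict complementarity, that is, when the modulus of the adjoint state equals $\mu$ only on a null set. It is easy to violate this condition for one value of $\mu$. Such an example says little, because $\mu$ is varied in practice and a fixed function has only countably many level sets of positive measure. One therefore expects identification for all but exceptional values of $\mu$, and a rate for almost all of them.

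Both expectations are false for the Poisson equation with smooth data, provided that the Tikhonov parameter $\nu$ is small and the controls may take both signs. We construct a target whose adjoint state moves with the threshold. Its modulus equals $\mu$ on a fixed set filling all but $\varepsilon$ of the domain, for *every* $\mu>0$ with a nonzero optimal control (Theorem 3.2). The difficulty is that the free boundaries move with $\mu$, and their effects on the adjoint state must cancel exactly. We obtain this cancellation from five thin concentric shells of alternating sign.

The example has three consequences, again for small $\nu$.

- Given a sequence of meshes and a measurable set $A$, there are smooth data whose exact supports have measure below $\varepsilon$, while the discrete supports come within $\varepsilon$ of $A$ along a subsequence. This holds for all the above values of $\mu$ (Theorem 4.3).
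- There are smooth data, depending on the meshes only through their regularity constants, which give spurious support on every sufficiently fine mesh (Theorem 4.4).
- Thresholding the discrete control restores convergence, but neither thresholding nor any other use of the discrete data guarantees a rate, even for almost every $\mu$ (Theorem 5.1).

The two hypotheses are needed. For nonnegative controls, only countably many $\mu$ are exceptional (Theorem 6.2). The same holds for large $\nu$, and then the supports converge with order $h$ for almost every $\mu$ (Theorem 6.3). Up to constants, the dividing value of $\nu$ is the fourth power of the width of the domain.

We comment on earlier work. The convex problem is due to Stadler [15]. Its discretization and its dependence on the regularization parameters were studied in [16], and semilinear equations were treated in [1, 2]. Strict complementarity is a hypothesis in the analysis of the semismooth Newton method in [3]. The closest results on supports concern other settings. Fadili, Malick, and Peyré [8] show that, in finite dimensions, perturbed supports lie between the exact one and a larger one determined by the dual solution. Duval and Peyré [6] describe such an enlargement for spike recovery on fine grids. Proposition 2.2 is the analogue of these inclusions. We are not aware of an earlier elliptic control problem with $\nu>0$ in which strict complementarity fails on an interval of sparsity parameters. Borrowed techniques are credited where they are used.

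Section 2 fixes the notation, and section 3 contains the main construction. Discrete supports are treated in section 4 and general post-processing in section 5. The positive results are proved in section 6.

## 2. The control problem and preliminary results

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$. The latter symbol also denotes the operator norm on this space.

*Assumption 1.* The set $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, is open, bounded, and convex. Either its boundary $\Gamma$ is of class $C^{1,1}$, or $\Omega$ is a planar polygon. Moreover, $f,y_d\in L^\infty(\Omega)$, $\nu>0$, $\mu>0$, and $-\infty<\alpha<0<\beta<\infty$. The case $\alpha=0$ is admitted only where this is stated.

Let $S$ be the inverse of the Dirichlet Laplacian $-\Delta$, and let $K=S^2$. The operator $S$ is self-adjoint, compact, injective, and positivity preserving on $L^2(\Omega)$. It maps $L^2(\Omega)$ continuously into $H^2(\Omega)\subset C(\bar\Omega)$, and hence $L^1(\Omega)$ into $L^2(\Omega)$. We study

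$$
(\mathrm P_\mu)\qquad \min_{\alpha\le u\le\beta}\ \frac12\|S(u+f)-y_d\|^2+\frac\nu2\|u\|^2+\mu\|u\|_{L^1(\Omega)}.
$$

This is the problem of [1] with $A=-\Delta$, $a(x,y)=-f(x)$, and a tracking functional. It is strongly convex, so the sufficient second-order condition of [1] holds. We call the data $(f,y_d)$ *smooth* if $f\in C^\infty(\bar\Omega)$ and $y_d\in S(C^\infty(\bar\Omega))$. Every $y_d\in C_c^\infty(\Omega)$ is of this form.

Define

$$
P_\mu(t)=Q_+(t-\mu)+Q_-(t+\mu),\qquad Q_+(t)=\operatorname{Proj}_{[0,\beta]}(t/\nu),\quad Q_-(t)=\operatorname{Proj}_{[\alpha,0]}(t/\nu).
$$

By convexity and [1, Corollary 3.2], the solution $u_\mu$ is characterized by

$$
u_\mu=P_\mu(p_\mu),\qquad p_\mu=S(y_d-Sf)-Ku_\mu. \tag{2.1}
$$

The function $p_\mu$ is the negative of the adjoint state of [1], and it is Lipschitz continuous. We have $u_\mu\ne0$ if and only if

$$
\mu<\mu_{\max}:=\|S(y_d-Sf)\|_{L^\infty(\Omega)}.
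$$

The support and the degenerate set are

$$
N_\mu=\{u_\mu\neq0\}=\{|p_\mu|>\mu\},\qquad D_\mu=\{|p_\mu|=\mu\}.
$$

Strict complementarity for the $L^1$ term means $|D_\mu|=0$.

*Assumption 2.* The meshes are those of [1, section 4]: shape regular, quasi-uniform triangulations of size $h$ of convex polytopes $\Omega_h\subset\Omega$, with boundary vertices on $\Gamma$. The set $\Omega\setminus\Omega_h$ lies within distance $Ch^2$ of $\Gamma$, and it is empty if $\Omega$ is a polygon. The constants in these conditions are fixed throughout, and such meshes are called *admissible*.

Let $Y_h\subset H_0^1(\Omega)$ consist of the continuous piecewise linear functions vanishing outside $\Omega_h$. Let $S_h:L^2(\Omega)\to Y_h$ be the Galerkin approximation of $S$, and let $K_h=S_h^2$. Then $0\le S_h\le S$ as quadratic forms, and the classical $L^2$ estimate [14] reads

$$
\|S-S_h\|\le C_Eh^2. \tag{2.2}
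$$

The control space $U_h$ consists either of the piecewise constant functions or, for the variational discretization [10], of all of $L^2(\Omega_h)$. Its elements are extended by zero, and $\Pi_h$ is the orthogonal projection of $L^2(\Omega)$ onto $U_h$. *All results below hold for both choices.* The discrete solution is characterized by

$$
u_{\mu,h}=P_\mu(\Pi_hp_{\mu,h}),\qquad p_{\mu,h}=S_h(y_d-S_hf)-K_hu_{\mu,h}. \tag{2.3}
$$

We put $N_{\mu,h}=\{u_{\mu,h}\neq0\}$.

**Lemma 2.1.** *Let $a_1,a_2\in U_h$, $u_i=P_\mu(a_i)$, and $r=a_1-a_2+\Pi_hK_h(u_1-u_2)$. Then*

$$
\|u_1-u_2\|\le\nu^{-1}\|r\|,\qquad \|a_1-a_2\|\le\Lambda\|r\|,\qquad \Lambda:=1+\|K\|/\nu .
$$

*Proof.* We have $u_i\in U_h$. Since $P_\mu$ is nondecreasing with Lipschitz constant $1/\nu$,

$$
\nu\|u_1-u_2\|^2\le(a_1-a_2,u_1-u_2)=(r,u_1-u_2)-\|S_h(u_1-u_2)\|^2 .
$$

This gives the first bound. The second follows from it and $\|K_h\|\le\|K\|$. $\square$

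By [1, Corollary 4.11 and Theorem 5.1], the error of the adjoint state in $L^\infty(\Omega_h)$ is $O(h)$. Since $p_\mu$ is Lipschitz and vanishes on $\Gamma$, it follows that

$$
\|p_\mu-\Pi_hp_{\mu,h}\|_{L^\infty(\Omega)}\le Ch. \tag{2.4}
$$

**Proposition 2.2.** *For every $\mu>0$ and small $h$,*

$$
N_\mu\,\triangle\,N_{\mu,h}\subset\big\{\big||p_\mu|-\mu\big|\le Ch\big\}. \tag{2.5}
$$

*Consequently, $|N_\mu\setminus N_{\mu,h}|\to0$ and $\limsup_{h\to0}|N_{\mu,h}\setminus N_\mu|\le|D_\mu|$. Moreover, $|N_\mu\,\triangle\,\{|u_{\mu,h}|>\sqrt h\}|\to0$.*

*Proof.* The inclusion follows from (2.1), (2.3), and (2.4), and its right-hand side decreases to $D_\mu$. The same formulas give $\|u_\mu-u_{\mu,h}\|_{L^\infty}\le Ch/\nu$. Hence, for small $h$,

$$
\{|u_\mu|>2\sqrt h\}\subset\{|u_{\mu,h}|>\sqrt h\}\subset N_\mu.\qquad\square
$$

*Remark 2.3.* If $\alpha=0$, we replace $|p_\mu|$ by $p_\mu$ in the formulas for $N_\mu$ and $D_\mu$ and in (2.5). The proposition remains true. Indeed, Lemma 2.1 with $a_1=\Pi_hp_{\mu,h}$ and $a_2=\Pi_hp_\mu$ gives $\|u_\mu-u_{\mu,h}\|=O(h)$. Then (2.4) follows from the bound $\|p_\mu-p_{\mu,h}\|_{L^\infty(\Omega_h)}\le C(h+\|u_\mu-u_{\mu,h}\|)$ contained in [1, Lemma 4.2].

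## 3. A regularization path without strict complementarity

If the control bounds are inactive, formal differentiation of (2.1) shows that $\psi=\partial_\mu p_\mu$ solves

$$
\nu\Delta^2\psi=\chi_{N_\mu}(\operatorname{sign}u_\mu-\psi).
$$

We use this equation in reverse. We first find a shrinking family of sets for which its solution equals one on a fixed ball. The controls and the target are then obtained by integration in $\mu$.

### 3.1. A radial profile

For $z\in[0,6]$ and small $|\kappa|$, put

$$
a_\kappa(z)=\frac{(n-1)\kappa}{1+\kappa z},\qquad L_\kappa=\frac{d^2}{dz^2}+a_\kappa\frac{d}{dz},\qquad s_j=(-1)^j\quad(1\le j\le5).
$$

In the coordinate given by $|x|=R(1+\kappa z)$, the Laplacian acts on radial functions as $(\kappa R)^{-2}L_\kappa$.

**Lemma 3.1.** *There are $\eta=\eta(n)>0$ and smooth functions $c_1,\dots,c_5$ of $(\theta,\gamma,\kappa)$, defined for $|\theta-1|,|\gamma|,|\kappa|<\eta$, such that $0<\eta c_j<1/2$, $\partial_\theta c_j>0$, and the following holds. If $\gamma,\kappa>0$ and*

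$$
J_j=\{z:|z-j|<\gamma c_j/2\},
$$

*then the equation*

$$
\gamma L_\kappa^2\psi=\sum_{j=1}^5\chi_{J_j}(s_j-\psi) \tag{3.1}
$$

*has a solution $\psi\in W^{4,\infty}(0,6)$ with these properties:*

1. *$\psi=1$ to the left of $J_1$, and $\psi=0$ to the right of $J_5$.*
2. *$-1<\psi\le1$ on $[0,6]$, and $\psi<1$ on $[3/2,6]$.*
3. *For fixed $\gamma$ and $\kappa$, the function $\psi\in C^1[0,6]$ depends continuously on $\theta$. On each of the six components of $[0,6]\setminus\bigcup_jJ_j$, it agrees with a function $H(\theta,z)$ which is smooth on $(1-\eta,1+\eta)\times[0,6]$.*

*Proof. Step 1: a shooting problem.* Treat $c\in\mathbb R^5$ as a free parameter. For $X=(\psi,\psi',L_\kappa\psi,(L_\kappa\psi)')$, equation (3.1) becomes

$$
X'=A_\kappa(z)X+\gamma^{-1}\sum_j\chi_{J_j}(s_j-X_1)e_4,\qquad A_\kappa X=(X_2,\ X_3-a_\kappa X_2,\ X_4,\ -a_\kappa X_4). \tag{3.2}
$$

We solve this system with $X(0)=e_1$ and set $F(c,\gamma,\kappa)=X(6)$. Property 1 is equivalent to $F=0$.

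On $J_j$ substitute $z=j+\gamma c_j\sigma$, where $|\sigma|\le1/2$. This gives

$$
\frac{dX}{d\sigma}=\gamma c_jA_\kappa(j+\gamma c_j\sigma)X+c_j(s_j-X_1)e_4. \tag{3.3}
$$

Thus $F$ is a composition of five flows of (3.3) and six flows of $X'=A_\kappa X$ between endpoints which depend smoothly on the parameters. It therefore extends smoothly to $(\gamma,\kappa)$ in a full neighborhood of $(0,0)$, locally in $c$.

At $\gamma=\kappa=0$, the first component of the solution is the cubic spline

$$
\Psi(z)=1+\frac16\sum_{j=1}^5m_j(z-j)_+^3,\qquad m_j=c_j\big(s_j-\Psi(j)\big). \tag{3.4}
$$

Continuity of the eleven flows also shows that $\psi$ tends uniformly to the corresponding spline when $c$ converges and $\gamma,\kappa\searrow0$.

*Step 2: explicit solutions of the limit problem.* For $\theta$ near $1$, take

$$
m=(-1,3,-3,1,0)+\theta\,(-1,4,-6,4,-1).
$$

The first formula in (3.4) then gives

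$$
\Psi(z)=1-\int_0^zb_2(t)\,dt-\theta\, b_3(z).
$$

Here $b_2$ is the quadratic B-spline with knots $1,\dots,4$, which is positive on $(1,4)$ and has integral one. The function $b_3$ is the cubic B-spline with knots $1,\dots,5$, and $0\le b_3\le2/3$. Hence $\Psi=0$ for $z\ge5$. For $\theta=1$ we also have $\Psi\ge-2/3$ everywhere and $\Psi<1$ on $(1,6]$.

The second formula in (3.4) determines the coefficients, which we call $c_j^0(\theta)$:

| $j$ | $s_j$ | $\Psi(j)$ | $c_j^0$ | $dc_j^0/d\theta$ |
|---|---|---|---|---|
| 1 | $-1$ | $1$ | $(1+\theta)/2$ | $1/2$ |
| 2 | $+1$ | $(5-\theta)/6$ | $6(3+4\theta)/(1+\theta)$ | $6/(1+\theta)^2$ |
| 3 | $-1$ | $(1-4\theta)/6$ | $18(1+2\theta)/(7-4\theta)$ | $324/(7-4\theta)^2$ |
| 4 | $+1$ | $-\theta/6$ | $6(1+4\theta)/(6+\theta)$ | $138/(6+\theta)^2$ |
| 5 | $-1$ | $0$ | $\theta$ | $1$ |

Thus $F(c^0(\theta),0,0)=0$, and all five coefficients are positive and strictly increasing near $\theta=1$.

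*Step 3: perturbation.* By (3.4),

$$
F(c,0,0)=e_1+\sum_{j=1}^5m_j(c)\Big(\frac{(6-j)^3}{6},\ \frac{(6-j)^2}{2},\ 6-j,\ 1\Big).
$$

The five vectors in the sum span $\mathbb R^4$. The value $\Psi(j)$ depends only on $m_1,\dots,m_{j-1}$, so the Jacobian of $c\mapsto m$ is triangular. Its diagonal entries $s_j-\Psi(j)$ are nonzero at $c^0(1)$. Hence $D_cF(c^0(1),0,0)$ has rank four.

The kernel of this matrix is spanned by $(c^0)'(1)$, whose last entry is nonzero. Its first four columns are therefore independent. The implicit function theorem gives a smooth solution $c(\theta,\gamma,\kappa)$ of $F=0$ with $c_5=\theta$ and $c(\theta,0,0)=c^0(\theta)$.

For small $\eta$, the inequalities for $c_j$ and $\partial_\theta c_j$ hold by continuity. Uniform convergence gives $\psi>-1$ on $[0,6]$ and $\psi<1$ on $[3/2,6]$. On $[0,3/2]$, the only source in (3.2) is $\gamma^{-1}\chi_{J_1}(-1-\psi)\le0$. Integrating from $z=0$, we obtain successively $X_4\le0$, $X_3\le0$, $X_2\le0$, and $\psi\le1$ there. This proves property 2.

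Continuous dependence on $\theta$ follows from (3.2). The value of $X$ at the left endpoint of each of the six components depends smoothly on $\theta$. Solving $X'=A_\kappa X$ on all of $[0,6]$ with this value gives $H$. $\square$

### 3.2. Construction of the target

**Theorem 3.2.** *For every $\varepsilon>0$ there are $\nu_\varepsilon>0$ and a nonempty open set $B\Subset\Omega$ with $|\Omega\setminus B|<\varepsilon$ such that the following holds. For all $0<\nu<\nu_\varepsilon$ and $\alpha<0<\beta$, there is a nonzero $y_d^0\in C_c^\infty(\Omega)$ such that, for the data $(0,y_d^0)$,*

$$
p_\mu=\mu\ \text{ on } B\qquad\text{for every }\mu\in(0,\mu_{\max}). \tag{3.5}
$$

*In particular, $|N_\mu|<\varepsilon$ and $|D_\mu|>|\Omega|-\varepsilon$ for all these $\mu$.*

*For the same parameters, $\alpha/2\le u_\mu\le\beta/2$, and $N_\mu$ consists of a fixed finite number of spherical shells. The functions $p_\mu$ are uniformly Lipschitz and vanish outside a fixed compact subset of $\Omega$.*

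*Proof. Step 1: the shrinking sets.* Choose finitely many disjoint closed balls in $\Omega$ which cover all but a set of measure less than $\varepsilon/2$. Denote their centers by $x_i$. Take $\kappa\in(0,\eta)$ with

$$
\big(1-(1+6\kappa)^{-n}\big)|\Omega|<\varepsilon/2,
$$

and write the radii as $R_i(1+6\kappa)$. Let $B$ be the union of the open balls with centers $x_i$ and radii $R_i$. Put

$$
\nu_\varepsilon=\eta\,(\kappa\min_iR_i)^4,\qquad \gamma_i=\frac{\nu}{(\kappa R_i)^4}<\eta,\qquad \mu_0=\frac\nu4\min\{|\alpha|,\beta\}.
$$

Fix $\delta\in(0,\eta)$. Let $\phi\in C^\infty(\mathbb R)$ satisfy $\phi=\mu_0$ on $(-\infty,1-\delta]$, $\phi=0$ on $[1,\infty)$, and $\phi'<0$ in between. For $t\in[0,\mu_0]$, let $\theta(t)\in[1-\delta,1]$ be the solution of $\phi(\theta)=t$.

On the $i$th annulus, use the coordinate $|x-x_i|=R_i(1+\kappa z)$ with $0\le z\le6$. Let $\psi_t$ be the profile of Lemma 3.1 with parameters $(\theta(t),\gamma_i,\kappa)$ there. Set $\psi_t=1$ on $B$ and $\psi_t=0$ outside the closed balls.

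Let $I_t$ be the union of all the shells $\{z\in J_j\}$. Since $\partial_\theta c_j>0$, these sets decrease with $t$. Define $s=s_j$ on the $j$th shell of $I_0$ in each ball, and $s=0$ outside $I_0$. The function $\psi_t\in W^{4,\infty}(\Omega)$ has compact support, so (3.1) gives

$$
v_t:=\Delta^2\psi_t=\nu^{-1}\chi_{I_t}(s-\psi_t),\qquad Kv_t=\psi_t. \tag{3.6}
$$

By property 2, $|\psi_t|\le1$ everywhere and $s\,v_t>0$ on $I_t$.

Let $\tau(x)=\sup\{t\in[0,\mu_0]:x\in I_t\}$, with $\sup\emptyset=0$. For $t<\mu_0$ we have $I_t=\{\tau>t\}$. Define

$$
p^0(x)=s(x)\tau(x)+\int_{\tau(x)}^{\mu_0}\psi_t(x)\,dt. \tag{3.7}
$$

Then $|p^0|\le\mu_0$, and $p^0=\mu_0$ on $B$.

*Step 2: smoothness of $p^0$.* Fix one ball and regard $c_j$ as a function of $\theta$ alone. We have $p^0=\mu_0$ for $z<3/4$ and $p^0=0$ for $z>21/4$. Near any other point $z_0$, one of three cases occurs.

If $|z_0-j|<\gamma_ic_j(1-\delta)/2$ for some $j$, then $p^0=s_j\mu_0$ near $z_0$.

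If $|z_0-j|>\gamma_ic_j(1)/2$ for all $j$, then $\tau=0$ near $z_0$. With the appropriate function $H$ from property 3,

$$
p^0(z)=-\int_{1-\delta}^1H(\theta,z)\phi'(\theta)\,d\theta .
$$

In the remaining case there is a $j$ for which the equation $|z-j|=\gamma_ic_j(\vartheta(z))/2$ defines a smooth function $\vartheta$ near $z_0$. There $\tau=\phi(\vartheta)$ and

$$
p^0(z)=s_j\,\phi(\vartheta(z))-\int_{1-\delta}^{\vartheta(z)}H(\theta,z)\phi'(\theta)\,d\theta,
$$

where $H$ belongs to the component adjacent to $J_j$ on the side of $z_0$. This formula also holds when $\vartheta(z)\notin[1-\delta,1]$, because $\phi$ is constant on either side of that interval.

All three expressions are smooth. Hence $p^0\in C_c^\infty(\Omega)$. We set $y_d^0=-\Delta p^0$, so that $Sy_d^0=p^0$ and $\mu_{\max}=\mu_0$.

*Step 3: optimality.* For $0<\mu<\mu_0$, put $u=\int_\mu^{\mu_0}v_t\,dt$ and $p=p^0-Ku$. By (3.6) and (3.7),

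$$
p=s\tau+\int_\tau^\mu\psi_t\,dt, \tag{3.8}
$$

where the integral is oriented. At points with $\tau\le\mu$, we have $u=0$ and $|p|\le\tau+(\mu-\tau)=\mu$. At points with $\tau>\mu$, we have $su>0$ and

$$
\nu u=\int_\mu^\tau(s-\psi_t)\,dt=p-s\mu .
$$

Furthermore, $|u|\le2\mu_0/\nu=\frac12\min\{|\alpha|,\beta\}$. Thus $u=P_\mu(p)$ everywhere, and (2.1) gives $u=u_\mu$, $p=p_\mu$, and $N_\mu=I_\mu$.

On $B$ we have $\tau=0$ and $\psi_t=1$, so (3.8) proves (3.5). The remaining assertions follow from $p_\mu=p^0-\int_\mu^{\mu_0}\psi_t\,dt$ and property 3. $\square$

*Remark 3.3.* The sets $B$ and $I_0$ do not depend on $\delta$. We have $N_\mu\subset I_0$, and $\sup_{0<\mu<\mu_{\max}}|I_0\setminus N_\mu|\to0$ as $\delta\to0$.

## 4. Supports of the finite element solutions

In this section $\varepsilon$, $\nu$, $\alpha$, $\beta$, $B$, and $y_d^0$ are as in Theorem 3.2. We consider the smooth data

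$$
(f,\ y_d^0+Sf),\qquad f\in C_c^\infty(\Omega). \tag{4.1}
$$

By (2.1), neither $u_\mu$ nor $p_\mu$ depends on $f$. The discrete solutions depend on $f$ at order $h^2$, and terms of this order decide which parts of $B$ belong to the discrete support.

### 4.1. The error at order $h^2$

Put $E_h=h^{-2}(S-S_h)$. The next lemma rests on a saturation estimate of a known type; see [12].

**Lemma 4.1.** *Every sequence of admissible meshes with $h\to0$ has a subsequence along which $E_h$ converges in the weak operator topology. Every such limit $E$ is self-adjoint and satisfies*

$$
c_E\|f\|^2\le(Ef,f)\le C_E\|f\|^2\qquad\forall f\in L^2(\Omega),
$$

*where $c_E>0$ depends only on $n$ and the mesh constants. In particular, $E$ is invertible. Along the subsequence, $S_hE_hf\to SEf$ strongly for every $f\in L^2(\Omega)$.*

*Proof.* By (2.2), the separability of $L^2(\Omega)$, and the compactness of $S$, only the lower bound needs proof. By density, we may take $f\in C_c^\infty(\Omega)$. For $e=Sf-S_hf$, Galerkin orthogonality gives $(E_hf,f)=h^{-2}\|\nabla e\|^2$.

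Each element $T$ contains a ball with center $x_T$ and radius $\varrho h$, where $\varrho>0$ is fixed. Let $\zeta$ be a smooth function with integral one and compact support in the unit ball. Put $\zeta_T(x)=\zeta((x-x_T)/(\varrho h))$. Since $\nabla S_hf$ is constant on $T$,

$$
|(f,\zeta_T)|=|(\nabla e,\nabla\zeta_T)|\le Ch^{n/2-1}\|\nabla e\|_{L^2(T)} .
$$

Also $(f,\zeta_T)=(\varrho h)^nf(x_T)+O(h^{n+1})$. Squaring, dividing by $h^n$, and summing over $T$ yields

$$
\sum_T|T|f(x_T)^2\le C\,(E_hf,f)+O(h^2),
$$

with $C$ independent of $f$. The left-hand side tends to $\|f\|^2$. $\square$

For $0<\mu<\mu_{\max}$, define

$$
\hat u_h=P_\mu(\Pi_hp_\mu),\qquad \rho_h=S_hy_d^0-K_h\hat u_h-p_\mu .
$$

These functions do not depend on $f$. We estimate $\rho_h$ by the argument of Meyer and Rösch [13].

**Lemma 4.2.** *There is $C_0$ such that $\|\rho_h\|\le C_0h^2$ for all $\mu\in(0,\mu_{\max})$ and all sufficiently fine admissible meshes.*

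*Proof.* For small $h$, all $p_\mu$ and $u_\mu$ vanish outside $\Omega_h$. Since $p_\mu=Sy_d^0-Ku_\mu$,

$$
\rho_h=(S_h-S)y_d^0+(K-K_h)\hat u_h+K(u_\mu-\Pi_hu_\mu)+K(\Pi_hu_\mu-\hat u_h).
$$

The first two terms are $O(h^2)$ by (2.2). The last two vanish for the variational discretization, so consider piecewise constant controls. For $v\in L^2(\Omega)$,

$$
(K(u_\mu-\Pi_hu_\mu),v)=\int_{\Omega_h}(u_\mu-\Pi_hu_\mu)(Kv-\Pi_hKv)\,dx\le Ch^2\|v\| .
$$

If $T$ does not meet $\partial N_\mu$, then $P_\mu$ is affine on the interval $p_\mu(T)$, and so $\Pi_hu_\mu=\hat u_h$ on $T$. The other elements meet one of a fixed number of spheres. Their total volume is $O(h)$, and $|\Pi_hu_\mu-\hat u_h|\le Ch$ on them. Thus $\|\Pi_hu_\mu-\hat u_h\|_{L^1}\le Ch^2$. This suffices, because $K$ maps $L^1(\Omega)$ continuously into $L^2(\Omega)$. By Theorem 3.2, all constants are uniform in $\mu$. $\square$

We introduce the scaled errors

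$$
w_h=h^{-2}\Pi_h(p_{\mu,h}-p_\mu),\qquad v_h=h^{-2}(u_{\mu,h}-\hat u_h).
$$

For the data (4.1), the second equation in (2.3) gives

$$
w_h+\Pi_hK_hv_h=\Pi_h\big(h^{-2}\rho_h+S_hE_hf\big). \tag{4.2}
$$

By Lemmas 2.1 and 4.2, both $w_h$ and $v_h$ are bounded in $L^2(\Omega)$. On each compact subset of $B$ and for small $h$, (3.5) implies

$$
u_{\mu,h}=P_\mu(\mu+h^2w_h). \tag{4.3}
$$

### 4.2. Failure of identification

**Theorem 4.3.** *Every sequence of admissible meshes with $h\to0$ has a subsequence with the following property. Let $\varepsilon>0$, $0<\nu<\nu_\varepsilon$, and $\alpha<0<\beta$, and let $A\subset\Omega$ be measurable. Then there are smooth data of the form (4.1) such that, along the subsequence,*

$$
|N_\mu|<\varepsilon\quad\text{and}\quad\limsup_{h\to0}|N_{\mu,h}\,\triangle\,A|<\varepsilon\qquad\text{for every }\mu\in(0,\mu_{\max}).
$$

*Proof.* Take a subsequence and a limit $E$ as in Lemma 4.1. Since $|\Omega\setminus B|<\varepsilon$, there are compact sets $A_1\subset A\cap B$ and $A_2\subset B\setminus A$, and a number $M>0$, such that

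$$
|\Omega\setminus(A_1\cup A_2)|+\Lambda^2(C_0+1)^2/M^2<\varepsilon. \tag{4.4}
$$

Choose $q_1,q_2\in C_c^\infty(B)$ with disjoint supports, $0\le q_i\le M$, and $q_i=M$ near $A_i$. Put $q=q_1-q_2$. We have

$$
q+\nu^{-1}Kq_1=S\big(-\Delta q+\nu^{-1}Sq_1\big).
$$

Since $E$ is invertible and $C_c^\infty(\Omega)$ is dense in $L^2(\Omega)$, there is $f\in C_c^\infty(\Omega)$ with

$$
\|SEf-q-\nu^{-1}Kq_1\|\le1. \tag{4.5}
$$

None of these choices involves $\mu$.

Now fix $\mu\in(0,\mu_{\max})$. We apply Lemma 2.1 to $a_1=\Pi_hp_{\mu,h}$ and $a_2=\Pi_h(p_\mu+h^2q)$. For small $h$, every element meeting $\operatorname{supp}q$ lies in $B$ and meets only one of the sets $\operatorname{supp}q_i$. If also $h^2M\le\min\{\mu,\nu\beta\}$, then (3.5) gives

$$
P_\mu(a_2)=\hat u_h+\nu^{-1}h^2\,\Pi_hq_1 .
$$

By (4.2), the residual $r$ of Lemma 2.1 satisfies

$$
h^{-2}r=\Pi_h\big(h^{-2}\rho_h+S_hE_hf-q-\nu^{-1}K_h\Pi_hq_1\big).
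$$

Lemmas 4.1 and 4.2 and inequality (4.5) give $\limsup h^{-2}\|r\|\le C_0+1$. Therefore

$$
\limsup_{h\to0}\|w_h-\Pi_hq\|\le\Lambda(C_0+1). \tag{4.6}
$$

For small $h$ we have $\Pi_hq=M$ on $A_1$ and $\Pi_hq=-M$ on $A_2$. Consider a point at which $|w_h-\Pi_hq|<M$. If it lies in $A_1$, then $w_h>0$, and (4.3) gives $u_{\mu,h}>0$. If it lies in $A_2$, then $-2M<w_h<0$, and (4.3) gives $u_{\mu,h}=0$. Hence

$$
N_{\mu,h}\,\triangle\,A\ \subset\ \big(\Omega\setminus(A_1\cup A_2)\big)\cup\{|w_h-\Pi_hq|\ge M\}.
$$

The assertion follows from Chebyshev's inequality, (4.6), and (4.4). $\square$

For $A=\Omega$, the exact control vanishes outside a set of measure less than $\varepsilon$, while the discrete control vanishes only on such a set. The data in Theorem 4.3 depend on the sequence of meshes. If we only ask for a spurious set of positive measure, both this dependence and the subsequence can be removed.

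**Theorem 4.4.** *Let $\varepsilon>0$, $0<\nu<\nu_\varepsilon$, and $\alpha<0<\beta$. There are smooth data with $\mu_{\max}>0$ and the following property. For every $\mu\in(0,\mu_{\max})$ there are $c_\mu,h_\mu>0$ such that*

$$
|N_{\mu,h}\setminus N_\mu|\ge c_\mu
$$

*on every admissible mesh with $h<h_\mu$.*

*Proof.* For measurable $I\subset\Omega$, the operator $\mathrm{Id}+\nu^{-1}\chi_IK$ is injective. Indeed, an element $g$ of its kernel vanishes outside $I$ and satisfies $\nu\|g\|^2=-\|Sg\|^2$. By the Fredholm alternative, there is a unique $g_I\neq0$ with

$$
g_I+\nu^{-1}\chi_IKg_I=\chi_B. \tag{4.7}
$$

Since $\|(\chi_I-\chi_{I'})K\|\le C|I\triangle I'|^{1/2}$, the function $g_I$ depends continuously on $\chi_I\in L^1(\Omega)$.

Choose $f_0\in C_c^\infty(\Omega)$ with $\|Sg_{I_0}-f_0\|<c_E\|f_0\|/(2C_E)$. By Remark 3.3, we can fix $\delta$ so small that

$$
\|Sg_{N_\mu}-f_0\|\le\frac{c_E}{2C_E}\|f_0\|,\qquad \|g_{N_\mu}\|\le2\|g_{I_0}\|\qquad\forall\mu\in(0,\mu_{\max}).
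$$

We construct $y_d^0$ with this $\delta$, which fixes $C_0$. We use the data (4.1) with $f=Mf_0$, where $Mc_E\|f_0\|^2>4C_0\|g_{I_0}\|$. For every limit $E$ as in Lemma 4.1 and every $\mu\in(0,\mu_{\max})$,

$$
(Ef,Sg_{N_\mu})\ge\tfrac12Mc_E\|f_0\|^2>C_0\|g_{N_\mu}\|. \tag{4.8}
$$

Suppose the assertion fails for some $\mu$, and write $I=N_\mu$. Then $|N_{\mu,h}\setminus I|\to0$ along a sequence of admissible meshes with $h\to0$. After passing to a subsequence, $E_h$, $w_h$, $v_h$, and $h^{-2}\rho_h$ have weak limits $E$, $w$, $v$, and $\rho$. By (4.2),

$$
w+Kv=\rho+SEf,\qquad\|\rho\|\le C_0. \tag{4.9}
$$

On a compact subset of $I$, the functions $\Pi_hp_\mu$ and $\Pi_hp_{\mu,h}$ converge uniformly to $p_\mu$ by (2.4). Since the bounds are inactive, $\nu v_h=w_h$ there for small $h$.

On a compact subset of $\Omega\setminus\bar I$, we have $\hat u_h=0$ for small $h$. There $v_h$ vanishes outside $N_{\mu,h}\setminus I$. Since $v_h$ is bounded in $L^2$ and the measure of this set tends to zero, $v=0$ there. As $|\partial I|=0$, we obtain $v=\nu^{-1}\chi_Iw$.

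On a compact subset of $B$, (4.3) shows that $w_h\le0$ outside $N_{\mu,h}\setminus I$. The same argument gives $w\le0$ on $B$.

Combining these facts with (4.7), (4.9), and (4.8), we find

$$
0\ge(w,\chi_B)=(w+\nu^{-1}K\chi_Iw,\ g_I)=(\rho,g_I)+(Ef,Sg_I)>0,
$$

a contradiction. $\square$

## 5. A lower bound for arbitrary post-processing

The spurious values in section 4 are small, and by Proposition 2.2 a threshold removes them in the limit. We now show that no procedure of this kind has a guaranteed rate.

Fix a sequence of admissible meshes with finite element spaces $Y_k$. The discrete solutions depend on $(f,y_d)$ only through the *loads* $\ell_k$, the restrictions of the functionals $(f,\cdot)$ and $(y_d,\cdot)$ to $Y_k$. An *identification rule* assigns a measurable set $\Phi_k(\mu,\ell_k)\subset\Omega$ to each $k$, $\mu$, and $\ell_k$. We only require that $\{(\mu,x):x\in\Phi_k(\mu,\ell_k)\}$ be measurable for fixed $k$ and $\ell_k$.

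A rule may thus use the mesh, the parameters $\nu,\alpha,\beta$, and the discrete controls, states, and adjoint states for all sparsity parameters.

**Theorem 5.1.** *Let $0<\nu<\nu_\varepsilon$ for some $\varepsilon>0$, let $\alpha<0<\beta$, and let $0<\sigma<1$. For every identification rule and every positive sequence $\omega_k\to0$, there are smooth data with $\mu_{\max}>0$ such that*

$$
\limsup_{k\to\infty}\frac{|\Phi_k(\mu,\ell_k)\,\triangle\,N_\mu|}{\omega_k}=\infty\qquad\text{for almost every }\mu\in(0,\sigma\mu_{\max}).
$$

The proof uses random binary choices, as in slow convergence theorems of statistics; cf. [5]. Identity (3.5) makes the same choices work for all $\mu$ in an interval.

*Proof.* Denote the solutions of Theorem 3.2 by $u_\mu^0$ and $p_\mu^0$, $0<\mu<\mu_0$. Choose disjoint open balls $G_1,G_2,\dots$ in a compact subset of $B$. Let $g_j\ge0$ be smooth functions with $\{g_j>0\}=G_j$. Choose $k_1<k_2<\cdots$ with $\omega_{k_j}\le|G_j|/j$, and put

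$$
V_j=Y_{k_1}+\dots+Y_{k_j}.
$$

We have $V_j\cap SV_j=\{0\}$. Indeed, suppose that $v=Sv'$ with $v,v'\in V_j$. Then $v\in H^2(\Omega)$ is piecewise affine, so $v'=-\Delta v=0$ almost everywhere.

It follows that a basis of $V_j$ and its image under $S$ are together linearly independent. The scalar products of a function in $C_c^\infty(\Omega)$ with these finitely many functions can therefore be prescribed arbitrarily. Hence there is $f_j\in C_c^\infty(\Omega)$ with

$$
f_j\perp V_j,\qquad d_j:=Sf_j+Sg_j-\nu\Delta g_j\perp V_j. \tag{5.1}
$$

We multiply each triple $(f_j,g_j,d_j)$ by a small positive number, which preserves (5.1). In this way we ensure that $\sum f_j$ and $\sum g_j$ converge absolutely in every $C^m(\mathbb R^n)$, and that

$$
\sum_j g_j\le\beta,\qquad \sum_j\|Kg_j+\nu g_j\|_{L^\infty}\le(\sigma^{-1}-1)\mu_0 .
$$

For $\xi\in\{0,1\}^{\mathbb N}$, define

$$
g=\sum_j\xi_jg_j,\qquad f=\sum_j\xi_jf_j,\qquad y_d=y_d^0+\sum_j\xi_jd_j .
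$$

These data are smooth. They satisfy $S(y_d-Sf)=p^0+Kg+\nu g$, so $\mu_0\le\mu_{\max}\le\mu_0/\sigma$. For $0<\mu<\mu_0$, (3.5) gives

$$
S(y_d-Sf)-K(u_\mu^0+g)=p_\mu^0+\nu g,\qquad P_\mu(p_\mu^0+\nu g)=u_\mu^0+g .
$$

Thus $u_\mu=u_\mu^0+g$. The ball $G_j$ is contained in $N_\mu$ if $\xi_j=1$, and it is disjoint from $N_\mu$ if $\xi_j=0$.

Let the $\xi_j$ be independent and uniformly distributed, and fix $\mu\in(0,\mu_0)$. By (5.1), the load $\ell_{k_j}$ depends only on $\xi_1,\dots,\xi_{j-1}$. Given these values, at least one of the two choices of $\xi_j$ leads to

$$
\big|\big(\Phi_{k_j}(\mu,\ell_{k_j})\,\triangle\,N_\mu\big)\cap G_j\big|\ge\tfrac12|G_j|. \tag{5.2}
$$

The event (5.2) depends only on $\xi_1,\dots,\xi_j$. The probability that it fails for $m$ given consecutive indices is therefore at most $2^{-m}$. Hence, almost surely, it occurs infinitely often.

The event is jointly measurable in $(\xi,\mu)$. By Fubini's theorem, there is one $\xi$ for which it occurs infinitely often for almost every $\mu\in(0,\mu_0)$. Since $|G_j|\ge j\,\omega_{k_j}$ and $\sigma\mu_{\max}\le\mu_0$, the theorem follows. $\square$

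## 6. Necessity of the hypotheses

The examples use controls of both signs and a small $\nu$. We show that neither can be dispensed with. In this section the data $f,y_d\in L^\infty(\Omega)$ are arbitrary. We begin with a standard sensitivity argument.

**Lemma 6.1.** *Let $\alpha\le0<\beta$. The map $\mu\mapsto u_\mu\in L^2(\Omega)$ is Lipschitz on $(0,\infty)$ and differentiable outside a countable set $\Sigma$. For $\mu\notin\Sigma$, the functions $v=-\partial_\mu u_\mu$ and $\psi=\partial_\mu p_\mu=Kv$ satisfy*

$$
\nu|v|\le\chi_{\{p_\mu\ge\mu\}}|\psi-1|+\chi_{\{p_\mu\le-\mu\}}|\psi+1|, \tag{6.1}
$$

*where the second term can be omitted if $\alpha=0$. Moreover, $\psi=1$ almost everywhere on $\{p_\mu=\mu\}$.*

*Proof.* Adding the quadratic growth inequalities of $(\mathrm P_\mu)$ and $(\mathrm P_{\mu'})$ gives

$$
\nu\|u_\mu-u_{\mu'}\|^2\le|\mu-\mu'|\,\|u_\mu-u_{\mu'}\|_{L^1}.
$$

This proves Lipschitz continuity.

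Let $e=\pm1$, and let $z$ be a weak limit of $(u_{\mu+et}-u_\mu)/t$ along a sequence $t\searrow0$. The difference quotients of $p_\mu$ converge uniformly to $q=-Kz$. By (2.1) and dominated convergence, those of $u_\mu$ converge strongly, and

$$
z=Q_+'(p_\mu-\mu;\,q-e)+Q_-'(p_\mu+\mu;\,q+e). \tag{6.2}
$$

The right-hand side is pointwise nondecreasing in $q$. Two such limits therefore satisfy

$$
0\le(z_1-z_2,q_1-q_2)=-\|S(z_1-z_2)\|^2,
$$

so they coincide. Both one-sided derivatives thus exist at every $\mu$.

A real function has only countably many points at which both one-sided derivatives exist and differ [9, Theorem 17.9]. Applying this to the coefficients of $u_\mu$ in an orthonormal basis gives $\Sigma$.

For $\mu\notin\Sigma$, (6.1) follows from (6.2) with $e=1$. On $\{p_\mu=\mu\}$, the two choices of $e$ give $-\nu v=(\psi-1)_+$ and $\nu v=(1-\psi)_+$. Hence $\psi=1$ there. $\square$

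We use the following strong unique continuation theorem [11, Theorem 17.2.6]. Let $W$ be open and connected, and let $U\in H^2_{\rm loc}(W;\mathbb C)$ satisfy $|\Delta U|\le C|U|$. If $\|U\|_{L^2(B_r(x_0))}=O(r^m)$ for some $x_0\in W$ and every $m$, then $U=0$ in $W$.

The conclusion also holds if $U$ vanishes on a set $Z$ of positive measure, by an argument of de Figueiredo and Gossez [4]. For small concentric balls, the Hölder, Sobolev, and Caccioppoli inequalities give

$$
\|U\|_{L^2(B_r)}\le C\big(|B_r\setminus Z|/|B_r|\big)^{1/4}\|U\|_{L^2(B_{2r})}.
$$

At a density point of $Z$ the factor tends to zero, and iteration shows that $U$ vanishes to infinite order.

**Theorem 6.2.** *Let $\nu>0$ be arbitrary, and let $\mu\notin\Sigma$.*

1. *If $\alpha=0$, then $|D_\mu|=0$ and $|N_{\mu,h}\,\triangle\,N_\mu|\to0$.*
2. *If $\alpha<0$ and a component $W$ of $\{x\in\Omega:p_\mu(x)>-\mu\}$ meets $\{p_\mu=\mu\}$ in a set of positive measure, then $\overline W\subset\Omega$. The same holds with $p_\mu$ replaced by $-p_\mu$.*

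*Proof.* In the first case, put $W=\Omega$ and suppose that $|D_\mu|>0$. In both cases, $w=\psi-1$ satisfies

$$
|\Delta^2w|=|v|\le|w|/\nu\quad\text{in }W
$$

by (6.1). The function $U=w+i\Delta w$ belongs to $H^2(\Omega;\mathbb C)$ and satisfies $|\Delta U|\le(1+\nu^{-1})|U|$ in $W$.

By Lemma 6.1, $w=0$ almost everywhere on $\{p_\mu=\mu\}$. The first and second derivatives of an $H^2$ function vanish almost everywhere on its zero set, so $U=0$ almost everywhere on $\{p_\mu=\mu\}$ as well. Unique continuation gives $w=0$ in $W$. But $w$ is continuous on $\bar\Omega$ and equals $-1$ on $\Gamma$. Hence $\overline W\cap\Gamma=\emptyset$.

In the first case this is a contradiction, and convergence follows from Remark 2.3. In the second case it is the assertion. The statement for $-p_\mu$ follows by reversing the signs of the data and the bounds. $\square$

The second part explains the geometry of section 3. Outside a countable set of parameters, a plateau at one threshold must be enclosed by a set on which the opposite threshold is attained.

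**Theorem 6.3.** *Let $\alpha<0<\beta$ and $\nu>2\|K1\|_{L^\infty}$. Then $|D_\mu|=0$ and $|N_{\mu,h}\,\triangle\,N_\mu|\to0$ for all but countably many $\mu$. For almost every $\mu$,*

$$
|N_{\mu,h}\,\triangle\,N_\mu|=O(h).
$$

*Proof.* Put $k=\|K1\|_{L^\infty}$. Since $K$ preserves positivity, (6.1) gives $\nu\|\psi\|_{L^\infty}\le k(1+\|\psi\|_{L^\infty})$. Hence

$$
\|\partial_\mu p_\mu\|_{L^\infty}\le m:=\frac{k}{\nu-k}<1\qquad\forall\mu\notin\Sigma .
$$

For each $x$, the Lipschitz function $\mu\mapsto|p_\mu(x)|-\mu$ therefore has derivative at most $m-1$ almost everywhere. Its continuous extension to $[0,\infty)$ has exactly one zero $\tau(x)$, and

$$
\big||p_\mu(x)|-\mu\big|\ge(1-m)\,|\tau(x)-\mu| .
$$

The sets $D_\mu=\{\tau=\mu\}$ are disjoint, so only countably many have positive measure. By (2.5),

$$
N_{\mu,h}\,\triangle\,N_\mu\subset\{|\tau-\mu|\le Ch/(1-m)\}.
$$

The measure of this set tends to $|D_\mu|$. It is $O(h)$ whenever the monotone function $t\mapsto|\{\tau>t\}|$ is differentiable at $\mu$, which is the case for almost every $\mu$. $\square$

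*Remark 6.4.* Let $d$ be the least width of a slab containing $\Omega$. Comparison with a quadratic function gives $S1\le d^2/8$, so Theorem 6.3 applies when $\nu>d^4/32$. On the other hand, $\Omega$ contains a closed ball of radius $d/5$ by Steinhagen's inequality; see [7]. With this single ball and $\kappa=\eta/2$, the construction of Theorem 3.2 works for $\varepsilon=|\Omega|$ and $\nu<c(n)\,d^4$. Theorems 4.4 and 5.1 then apply as well. The smallness condition on $\nu$ in these two theorems is therefore sharp up to a dimensional constant.

*Remark 6.5.* The target $y_d^0$ depends on $\nu$. We do not know whether one target can violate strict complementarity on an open set of pairs $(\mu,\nu)$.
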